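# A Short Proof of the Convergence Rates in Network Assisted Factor Model Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A network among the individuals of a panel can improve the estimation of factor loadings. Zhao, Fan and Zhang showed that a joint penalized quasi-likelihood estimator converges faster than $T^{-1/2}$ when the sample size $T$ is small. We give a short proof of their rate theorems. The key observation is that the estimated loadings solve a principal component problem of dimension $r+1$ exactly, where $r$ is the number of factors. The rates then follow by comparing the estimator with three other parameter values. One argument covers both sparse and diagonal error covariance matrices. In the diagonal case, it improves the term $(\log p/T)^{3/2}$ in the mean squared error to $(\log p/T)^2$.

*Key words and phrases:* approximate factor model, convergence rate, latent space model, penalized quasi-likelihood, principal components

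## 1. Introduction

Factor models explain the dependence among $p$ time series through a few common variables. The loadings are usually estimated by principal components (Bai, 2003; Fan et al., 2013) or by Gaussian quasi-likelihood (Bai and Liao, 2016). In either case, each row of the loading matrix is learned from $T$ observations, and its error is of order $T^{-1/2}$.

Information about the column space of the loadings can reduce this error. For example, Tsai and Tsay (2010) constrained the loadings to a known subspace, and Fan et al. (2016) projected the data onto a space generated by covariates. Yu et al. (2020) used penalties built from a network. Zhao, Fan and Zhang (preprint SS-2024-0170, henceforth ZFZ) let the loadings drive a latent space model for the network, and fitted the two models jointly. Their main result is the convergence rate of this estimator, given in their Theorem 3 for a sparse error covariance matrix and in their Theorem 4 for a diagonal one.

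The only earlier proof we know of is in the supplement of ZFZ. It consists of a section of lemmas and separate sections for the two theorems. We had access to their article but only to the opening of that supplement, so we do not compare the proofs line by line or claim priority for individual estimates.

In this paper, we work in the random space spanned by the constant vector and the *estimated* loadings. The loadings can move within this space without changing the fitted network. They therefore minimize a Gaussian likelihood of dimension $r+1$, whose minimizers are explicit.

This approach has three advantages. First, one argument proves both theorems. Second, it needs no preliminary identifiability or consistency theorem, no expansion of high-dimensional score equations, and no eigenvector perturbation theorem. The only results it imports are two standard concentration inequalities. Third, it yields a sharper rate in the diagonal case at no extra cost.

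Several ingredients come from earlier work. Section 2.3 of ZFZ motivates the estimator by noting that known latent positions would leave only an $(r+1)\times r$ matrix to estimate; we make this reduction exact for the joint estimator. The solution of the reduced problem is classical (Anderson and Rubin, 1956; Tipping and Bishop, 1999), and we combine it with a version of the Procrustes inequality of Tu et al. (2016). The network bound is the usual low-rank likelihood argument (Davenport et al., 2014; Ma et al., 2020; Zhang et al., 2022). The treatment of the penalty follows Lam and Fan (2009) and Bai and Liao (2016). The bounds on sample moments and on the weighted covariance norm follow Fan et al. (2011, 2013).

Section 2 describes the estimator and the idea of the proof. Section 3 states the assumptions and theorems, and Section 4 concludes. Complete proofs are in the supplementary material that follows.

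## 2. Methodology

### 2.1 Model and Parameter Estimation

We use the model and estimator of ZFZ. The panel satisfies
$$
Y_t=\mu_0+B_0f_t+e_t,\qquad \sum_{t=1}^Tf_t=0,\qquad T^{-1}\sum_{t=1}^Tf_tf_t^\top=I_r, \tag{2.1}
$$
where $B_0\in\mathbb R^{p\times r}$, $r$ is fixed and known, and $e_t$ has covariance matrix $\Sigma_{e0}$. Put $S_y=T^{-1}\sum_t(Y_t-\bar Y)(Y_t-\bar Y)^\top$ and $J_p=I_p-\mathbf 1_p\mathbf 1_p^\top/p$. For a symmetric $r\times r$ matrix $\Omega$ and $\alpha\in\mathbb R^p$, let
$$
\Theta(B,\Omega,\alpha)=J_pB\Omega B^\top J_p+\alpha\mathbf 1_p^\top+\mathbf 1_p\alpha^\top .
$$
The adjacency matrix $A$ is symmetric. Its entries above the diagonal are independent Bernoulli variables whose log odds are the entries of $\Theta_0=\Theta(B_0,\Omega_0,\alpha_0)$. Its diagonal is never used, and we set it to zero.

Write $|\Sigma|_{\rm off}=\sum_{i\ne j}|\Sigma_{ij}|$. The estimator $(\widehat B,\widehat\Sigma_e,\widehat\Omega,\widehat\alpha)$ is any minimizer, over the parameter space in Section 3, of
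$$
L=L_Y(B,\Sigma)+\lambda T^{-1}L_A\{\Theta(B,\Omega,\alpha)\}+\rho|\Sigma|_{\rm off},
$$
where
$$
\begin{aligned}
L_Y(B,\Sigma)&=\log\det(BB^\top+\Sigma)+\operatorname{tr}\{S_y(BB^\top+\Sigma)^{-1}\},\\
L_A(\Theta)&=\sum_{i<j}\{\log(1+e^{\Theta_{ij}})-A_{ij}\Theta_{ij}\}.
\end{aligned}
$$
The choice $\rho=\infty$ restricts $\Sigma$ to be diagonal. We write $\widehat\Theta=\Theta(\widehat B,\widehat\Omega,\widehat\alpha)$, $\widehat\Sigma_Y=\widehat B\widehat B^\top+\widehat\Sigma_e$ and $\Sigma_{Y0}=B_0B_0^\top+\Sigma_{e0}$.

### 2.2 Role of the Network

Let $\mathcal V$ be the column space of $(\mathbf 1_p,\widehat B)$. The proof uses the optimality of the estimator three times.

1. Replacing $(\widehat B,\widehat\Omega,\widehat\alpha)$ by its true value shows that the columns of $B_0$ are close to $\mathcal V$.
2. Moving $\widehat B$ within $\mathcal V$, with $\widehat\Theta$ held fixed, shows that $\widehat B$ solves a principal component problem on $\mathcal V$.
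3. Replacing $\widehat\Sigma_e$ by its true value bounds the error of $\widehat\Sigma_e$.

The network term cancels in the last two comparisons, so $\lambda$ needs no upper bound. The gain over $T^{-1/2}$ arises in the second. Apart from a term of order $p^{-1/2}$, the sampling noise enters the error only after multiplication by the error in $\mathcal V$ or in $\widehat\Sigma_e$.

## 3. Theoretical Properties

We use $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for the Frobenius, spectral, maximum column sum and maximum entry norms, and $\sigma_k$ for the $k$th largest singular value. Errors are measured by
$$
d(B,B')=\min_{O^\top O=I_r}\|BO-B'\|_F,\qquad \|X\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}X\Sigma^{-1/2}\|_F .
$$
Limits are taken as $p,T\to\infty$, and $a\ll b$ means $a/b\to0$. Put
$$
\omega=(\log p/T)^{1/2},\qquad d_{p,T}=T\max(\log p/p,\ \omega).
$$
Fix a partition of the index pairs into sets $J_U$ and $J_L$, with the diagonal in $J_U$. Let $D_p$ be the number of off-diagonal pairs in $J_U$, and let $K_T=\sum_{(i,j)\in J_L}|\Sigma_{e0,ij}|$. All constants below are positive and independent of $p$ and $T$.

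**Assumption 1.**

(1) The process $(f_t,e_t)$ is strictly stationary, with $\mathbb Ee_t=0$ and $\mathbb Ee_tf_t^\top=0$.

(2) The eigenvalues of $p^{-1}B_0^\top B_0$ lie in $[c_1,C_1]$. The norms $\|\Sigma_{e0}\|_1$ and $\|\Sigma_{e0}^{-1}\|_1$, and the Euclidean norms of the rows of $B_0$, are at most $c_2$.

(3) For all $i,j$ and $s>0$, $\Pr(|e_{it}|>s)\le\exp\{-(s/a_1)^{r_1}\}$ and $\Pr(|f_{jt}|>s)\le\exp\{-(s/a_2)^{r_2}\}$.

(4) The strong mixing coefficient of $(f_t,e_t)$ at lag $n$ is at most $\exp(-a_3n^{r_3})$, and $r_m^{-1}:=3/\min(r_1,r_2)+1/r_3>1$.

**Assumption 2.** The eigenvalues of $p^{-1}B_0^\top J_pB_0$ lie in $[m,M]$, $\|\Theta_0\|_{\max}\le M_1$, and $\sigma_r(\Omega_0)\ge c_3v_p$, where $p^{-1/2}\ll v_p=O(1)$.

These follow from Assumptions 1 and 2 of ZFZ. In particular, their upper bound on $\sigma_1(\Omega_0)$ gives $v_p=O(1)$, and their condition $v_p^{1+\varepsilon}\gg p^{-1/2}$ then gives $v_p\gg p^{-1/2}$. We do not need independence between the network and the panel, or the growth conditions in their Assumption 3.

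The parameter space of ZFZ is defined by three conditions.

- **(a)** The eigenvalues of $p^{-1}B^\top B$ lie in $[\delta_1^{-1},\delta_1]$, those of $p^{-1}B^\top J_pB$ lie in $[\delta_2^{-1},\delta_2]$, $\|\Theta(B,\Omega,\alpha)\|_{\max}\le\delta_3$, and $\sigma_r(\Omega)\ge\delta_5v_p$.
- **(b)** $\Sigma\succ0$, $\max(\|\Sigma\|_1,\|\Sigma^{-1}\|_1)\le\delta_4$, and $\Sigma$ has at most $p+C(\delta)p^2v_p^{-4}$ nonzero entries.
- **(c)** $B^\top\Sigma^{-1}B$ is diagonal.

By symmetry, (b) also bounds the spectral norms of $\Sigma$ and $\Sigma^{-1}$ by $\delta_4$. ZFZ take $\delta_1,\dots,\delta_4$ sufficiently large. Here it suffices that $\delta_1>\max(C_1,c_1^{-1})$, $\delta_2>\max(M,m^{-1})$, $\delta_3\ge M_1$ and $\delta_4>c_2$. They leave $\delta_5$ unspecified, and we take $\delta_5<c_3$, so that $\Omega_0$ satisfies its constraint with room to spare. Any constant $C(\delta)>0$ is allowed.

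**Theorem 1.** *Let Assumptions 1 and 2 hold, with $(\log p)^{2/r_m-1}\ll T\ll p^{4/5}$, $K_T+v_p^{-1}=O(1)$ and $D_p=O(p)$. If $\lambda\ge d_{p,T}$ and $\rho=(\log p/T)^{1/4}$, then*
$$
p^{-1}d(\widehat B,B_0)^2=O_p\{(\log p/T)^{5/4}\},
$$
$$
\|\widehat\Sigma_Y-\Sigma_{Y0}\|_{\Sigma_{Y0}}=O_p\{p^{1/2}(\log p/T)^{5/4}+(\log p/T)^{1/4}\}.
$$

This contains Theorem 3 of ZFZ, which assumes $D_p\asymp p$ and $\lambda\gg d_{p,T}$. We turn next to the diagonal case.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\Sigma_{e0}$ diagonal and $(\log p)^{2/r_m-1}\ll T$. If $\lambda\ge d_{p,T}$ and $\rho=\infty$, then*
$$
p^{-1}d(\widehat B,B_0)^2=O_p\{(\log p/T)^2+p^{-1}v_p^{-2}\}.
$$

Theorem 4 of ZFZ gives the rate $\log^2p/(pT)+(\log p/T)^{3/2}+p^{-1}v_p^{-2}$. Since $\log p\ll T$, Theorem 2 implies it. When the network term $p^{-1}v_p^{-2}$ is negligible, the bound on the root mean squared error improves from $(\log p/T)^{3/4}$ to $\log p/T$.

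## 4. Conclusion

The network assisted estimator is a weighted principal component estimator on a subspace that the network determines accurately. This fact gives both rate theorems of ZFZ and sharpens one of them. Their results on identifiability, on consistency for arbitrary $\lambda$, and on estimation without a network are neither used nor reproved here. We do not know whether the rate in Theorem 2 is optimal.

## Supplementary Material

Section S.1 states a result that contains both theorems. Section S.2 gives two lemmas, Section S.3 proves the result, and Section S.4 deduces Theorems 1 and 2.

### S.1 A More General Result

Define
$$
\zeta^2=\omega^2+\frac{v_p^{-2}+\rho^2D_p+\rho K_T}{p},\qquad \eta^2=(1+\rho^{-1})\omega^2\zeta^2+\frac1{pv_p^2}.
$$
When $\rho=\infty$, all terms containing $\rho$ are deleted, here and in the proof.

**Proposition S.1.** *Let Assumptions 1 and 2 hold, let $\Sigma_{e0}$ satisfy (b), and let $(\log p)^{2/r_m-1}\ll T$ and $\lambda\ge d_{p,T}$. Suppose that either $\omega\ll\rho<\infty$, or $\rho=\infty$ and $\Sigma_{e0}$ is diagonal. Then*
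$$
p^{-1}d(\widehat B,B_0)^2=O_p(\eta^2),\qquad \|\widehat\Sigma_Y-\Sigma_{Y0}\|_{\Sigma_{Y0}}=O_p(\sqrt p\,\eta^2+\zeta).
$$

The condition on $T$ is in force from now on. It implies $\omega\to0$, because $r_m<1$.

### S.2 Notations and Lemmas

Regressing the panel on the factors and using (2.1) gives
$$
S_y=\widetilde B\widetilde B^\top+R,\qquad \widetilde B=B_0+G,\qquad G=T^{-1}\sum_te_tf_t^\top .
$$
Here $R=T^{-1}\sum_te_te_t^\top-\bar e\bar e^\top-GG^\top$ is the covariance matrix of the residuals, so $R\succeq0$.

Put $X=(\mathbf 1_p,B_0)$ and $Z=\Sigma_{e0}^{-1}X$. Both are nonrandom and have bounded entries. Also put $\phi(x)=x-1-\log x$.

**Lemma S.1.** *We have*
$$
\|A-\mathbb EA\|_2=O_p(\sqrt p),\qquad \|G\|_{\max}+\|R-\Sigma_{e0}\|_{\max}=O_p(\omega),\qquad \operatorname{tr}\{Z^\top(GG^\top+R)Z\}=O_p(p).
$$

*Proof.* A symmetric $p\times p$ matrix whose entries on and above the diagonal are independent, centered and bounded by one has spectral norm $O_p(\sqrt p)$ (Vershynin, 2018, Corollary 4.4.8). This is the first claim. The third follows from Markov's inequality, since the trace is nonnegative and has mean at most $\operatorname{tr}(Z^\top\Sigma_{e0}Z)=O(p)$.

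For the second, we use Theorem 1 of Merlevède et al. (2011), with the remarks after it, in the following form. Let $(\xi_t)$ be centered, with strong mixing coefficients at most $\exp(-an^{\gamma_1})$ and tails $\Pr(|\xi_t|>s)\le\exp\{1-(s/a')^{\gamma_2}\}$. Suppose $\gamma^{-1}:=\gamma_1^{-1}+\gamma_2^{-1}>1$. Then, for $T\ge4$ and $x>a'$,
$$
\Pr\Big(\Big|\sum_{t\le T}\xi_t\Big|\ge x\Big)\le Te^{-x^\gamma/C}+2e^{-x^2/(CT)},
$$
where $C$ depends only on $a,a',\gamma_1,\gamma_2$.

Since $\Pr(|uv|>s)\le\Pr(|u|>\sqrt s)+\Pr(|v|>\sqrt s)$, this applies uniformly to $e_{it}$, $e_{it}f_{kt}$ and $e_{it}e_{jt}-\Sigma_{e0,ij}$, with $\gamma_1=r_3$, $\gamma_2=\min(r_1,r_2)/3$ and $\gamma=r_m$. Take $x=KT\omega$ with $K$ a large constant. The condition on $T$ gives $x^{r_m}\gg\log(pT)$. A union bound shows that all $O(p^2)$ sample means are at most $K\omega$ in absolute value, with probability tending to one. The formula for $R$ completes the proof. $\square$

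**Lemma S.2.** *Let $S=\tilde b\tilde b^\top+N$, where $\tilde b\in\mathbb R^{(r+1)\times r}$ has rank $r$ and $N\succeq0$. The function*
$$
\ell(b)=\log\det(I+bb^\top)+\operatorname{tr}\{S(I+bb^\top)^{-1}\},\qquad b\in\mathbb R^{(r+1)\times r},
$$
*attains its minimum. With $\tau=\max(1,\|N\|_2)$, every minimizer satisfies*
$$
d(b,\tilde b)\le\sqrt{2(r+1)}\;\tau/\sigma_r(\tilde b).
$$

*Proof.* A minimizer exists because $\ell(b)\to\infty$ as $\|b\|_F\to\infty$. At a minimizer the gradient vanishes, which gives $Sb=(I+bb^\top)b$. Thus $Sbb^\top$ is symmetric, and $S$ commutes with $bb^\top$.

In a common orthonormal eigenbasis, write $S=\operatorname{diag}(s_i)$ and $I+bb^\top=\operatorname{diag}(y_i)$. Then $(y_i)$ minimizes $\sum_i(\log y_i+s_i/y_i)$ subject to $\min_iy_i=1$. Hence $y_j=1$ for some $j$, and $y_i=\max(s_i,1)$ for $i\ne j$. Fixing $y_j=1$ raises the $j$th summand above its minimum over $[1,\infty)$ by $\phi\{\max(s_j,1)\}$. As $\phi$ is strictly increasing on $[1,\infty)$, an optimal $j$ has $s_j\le\max(1,\min_is_i)$.

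Since $\tilde b\tilde b^\top$ is singular, $\min_is_i\le\|N\|_2$. The eigenvalues of $S-bb^\top$, namely $s_j$ and $\min(s_i,1)$ for $i\neq j$, therefore lie in $[0,\tau]$. So do those of $S-\tilde b\tilde b^\top=N$. Hence $\|bb^\top-\tilde b\tilde b^\top\|_2\le\tau$.

Rotate $b$ so that $\tilde b^\top b$ is symmetric and positive semidefinite, and put $u=b-\tilde b$ and $w=b+\tilde b$. Then $w^\top u$ is symmetric, $w^\top w\succeq\tilde b^\top\tilde b$, and $uw^\top+wu^\top=2(bb^\top-\tilde b\tilde b^\top)$. Therefore
$$
4(r+1)\tau^2\ge\|uw^\top+wu^\top\|_F^2=2\|uw^\top\|_F^2+2\|w^\top u\|_F^2\ge2\sigma_r(\tilde b)^2\|u\|_F^2.\qquad\square
$$

### S.3 Proof of Proposition S.1

We work on the event where the three bounds of Lemma S.1 hold with a fixed constant. Its probability can be made arbitrarily close to one, and the rest of the proof is deterministic. The constants $c$, $C$ and those implicit in $\lesssim$ may depend on this choice, and $p,T$ are large. In particular,
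$$
\|G\|_F\lesssim\sqrt p\,\omega,\qquad \|R\|_2\lesssim1+p\omega,\qquad 1\lesssim v_p^{-1}\ll\sqrt p .
$$

A rotation $(B,\Omega)\mapsto(BO,O^\top\Omega O)$ preserves $L$, (a) and (b), and some rotation achieves (c). The estimator thus minimizes $L$ subject to (a) and (b) alone. Write $\Delta=\widehat\Sigma_e-\Sigma_{e0}$ and $\Delta_\Theta=\widehat\Theta-\Theta_0$.

**Step 1: The likelihood on $\mathcal V$.** By (a), the column space $\mathcal V$ of $(\mathbf 1_p,\widehat B)$ has dimension $r+1$. Choose a basis matrix $U$ with $U^\top\widehat\Sigma_e^{-1}U=I_{r+1}$, write $\widehat B=U\hat b$, and set
$$
V=\widehat\Sigma_e^{-1}U,\qquad \Pi=UV^\top,\qquad \tilde b=V^\top\widetilde B,\qquad N=V^\top RV .
$$
Then $U$ and $V$ have bounded norms, $\Pi$ is a projection onto $\mathcal V$, and $VV^\top\preceq\widehat\Sigma_e^{-1}$. The Woodbury and determinant identities give, for every $b$,
$$
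L_Y(Ub,\widehat\Sigma_e)=\log\det\widehat\Sigma_e+\operatorname{tr}\{S_y(\widehat\Sigma_e^{-1}-VV^\top)\}+\ell(b), \tag{S.1}
$$
where $\ell$ is the function in Lemma S.2 with $S=V^\top S_yV=\tilde b\tilde b^\top+N$.

Let $Q(\Sigma)=\log\det\Sigma+\operatorname{tr}(R\Sigma^{-1})$. Under (a) and (b), $\log\det(I_r+B^\top\Sigma^{-1}B)=r\log p+O(1)$. Since $S_y\succeq R$, (S.1) implies
$$
L_Y(\widehat B,\widehat\Sigma_e)\ge Q(\widehat\Sigma_e)-\operatorname{tr}N+r\log p-C .
$$
In the other direction, any $B,\Sigma$ satisfying (a) and (b) have
$$
L_Y(B,\Sigma)\le Q(\Sigma)+\|(BB^\top+\Sigma)^{-1/2}\widetilde B\|_F^2+r\log p+C .
$$
Because $\|(BB^\top+\Sigma)^{-1/2}B\|_2\le1$, the norm on the right is at most $\sqrt r+C\{d(B,B_0)+\|G\|_F\}$. Subtracting,
$$
L_Y(B,\Sigma)-L_Y(\widehat B,\widehat\Sigma_e)\le Q(\Sigma)-Q(\widehat\Sigma_e)+C\{1+p\omega^2+d(B,B_0)^2+\|N\|_2\}. \tag{S.2}
$$

**Step 2: The network locates $\mathcal V$.** Compare the estimator with $(B_0,\widehat\Sigma_e,\Omega_0,\alpha_0)$. By (S.2), $\|N\|_2\lesssim\|R\|_2$ and $\lambda\ge d_{p,T}$,
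$$
L_A(\widehat\Theta)-L_A(\Theta_0)\le C(T/\lambda)(1+p\omega)\lesssim p .
$$
Since $\log(1+e^x)$ is strongly convex on $[-\delta_3,\delta_3]$, the left side is at least
$$
c\sum_{i<j}\Delta_{\Theta,ij}^2-\tfrac12\operatorname{tr}\{(A-\mathbb EA)\Delta_\Theta\}.
$$
The matrix $\Delta_\Theta$ has bounded diagonal entries and rank at most $2r+2$. Hence $\|\Delta_\Theta\|_F^2\lesssim p+\sqrt p\,\|\Delta_\Theta\|_F$.

Moreover, $I-\Pi$ annihilates $\mathbf 1_p$ and $\widehat B$, so $(I-\Pi)\Delta_\Theta J_p=-(I-\Pi)B_0\Omega_0B_0^\top J_p$. As $\sigma_r(\Omega_0B_0^\top J_p)\gtrsim v_p\sqrt p$, we obtain
$$
\|\Delta_\Theta\|_F\lesssim\sqrt p,\qquad \|(I-\Pi)X\|_F=\|(I-\Pi)B_0\|_F\lesssim v_p^{-1}. \tag{S.3}
$$

**Step 3: The noise on $\mathcal V$.** If $x=a\mathbf 1_p+B_0u$, then $\|x\|_2\ge\|J_pB_0u\|_2\gtrsim\sqrt p\,\|u\|_2$, and so $\sqrt p\,|a|\le\|x\|_2+\|B_0u\|_2\lesssim\|x\|_2$. Thus $\sigma_{r+1}(X)\gtrsim\sqrt p$.

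The square matrix $\Gamma=V^\top X$ satisfies $U\Gamma=\Pi X$, so (S.3) shows that it is invertible with $\|\Gamma^{-1}\|_2\lesssim p^{-1/2}$. From $V\Gamma=\widehat\Sigma_e^{-1}\Pi X$ and $X=\Sigma_{e0}Z$, we get
$$
V=(Z-H)\Gamma^{-1},\qquad H=\widehat\Sigma_e^{-1}\{\Delta Z+(I-\Pi)X\}.
$$
Let $h=\|H\|_F$, and note that $h\lesssim\sqrt p$. By the third bound of Lemma S.1,
$$
\|V^\top G\|_F\lesssim\frac{\sqrt p+h\|G\|_F}{\sqrt p}\lesssim1+\omega h,\qquad \|N\|_2\lesssim\frac{p+h^2\|R\|_2}{p}\lesssim1+\omega h^2. \tag{S.4}
$$
The $i$th row of $\Delta Z$ has norm at most $C(|\Delta_{ii}|+\sum_{j\ne i}|\Delta_{ij}|)$. The last sum is at most $2\delta_4$, so its square is at most $2\delta_4$ times the sum itself. Therefore
$$
h^2\lesssim v_p^{-2}+\|\Delta\|_F^2+|\Delta|_{\rm off}. \tag{S.5}
$$

**Step 4: The loadings minimize $\ell$.** By (S.3) and (S.4), the matrix $U\tilde b-B_0=UV^\top G-(I-\Pi)B_0$ has norm $O(v_p^{-1}+\omega h)=o(\sqrt p)$. Hence $\sigma_r(\tilde b)\gtrsim\sqrt p$. By Lemma S.2, every minimizer $b$ of $\ell$ has $d(b,\tilde b)\lesssim(1+\omega h^2)/\sqrt p\lesssim1+\omega h$. Consequently,
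$$
d(Ub,B_0)\lesssim v_p^{-1}+\omega h=o(\sqrt p). \tag{S.6}
$$

We show that $\hat b$ is a minimizer. Take any minimizer $b$, rotated so that $B_*=Ub$ satisfies $\|B_*-B_0\|_F=o(\sqrt p)$. Then $B_*$ meets the two eigenvalue constraints in (a). The columns of $J_pB_*$ form a basis of the $r$-dimensional space $J_p\mathcal V$, so $J_p\widehat B=J_pB_*W$ for some $r\times r$ matrix $W$. With $\Omega_*=W\widehat\Omega W^\top$, we have $\Theta(B_*,\Omega_*,\widehat\alpha)=\widehat\Theta$.

Only the constraint on $\Omega_*$ remains to be checked. Put $\Lambda=(B_0^\top J_pB_0)^{-1}B_0^\top J_p$. Then $\|\Lambda\|_2\lesssim p^{-1/2}$, $\Lambda B_*=I_r+o(1)$, and
$$
(\Lambda B_*)\Omega_*(\Lambda B_*)^\top=\Lambda\widehat\Theta\Lambda^\top=\Omega_0+\Lambda\Delta_\Theta\Lambda^\top .
$$
The last term has norm $O(p^{-1/2})=o(v_p)$ by (S.3). Thus $\sigma_r(\Omega_*)\ge\{c_3-o(1)\}v_p\ge\delta_5v_p$.

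The point $(B_*,\widehat\Sigma_e,\Omega_*,\widehat\alpha)$ therefore satisfies (a) and (b), and it has the same network term and penalty as the estimator. By (S.1), $\ell(\hat b)\le\ell(b)$. So $\hat b$ minimizes $\ell$, and (S.6) gives
$$
d(\widehat B,B_0)^2\lesssim v_p^{-2}+\omega^2h^2. \tag{S.7}
$$

**Step 5: The error covariance matrix.** Compare the estimator with $(\widehat B,\Sigma_{e0},\widehat\Omega,\widehat\alpha)$. By (S.2), (S.4) and (S.7),
$$
Q(\widehat\Sigma_e)-Q(\Sigma_{e0})+\rho\big(|\widehat\Sigma_e|_{\rm off}-|\Sigma_{e0}|_{\rm off}\big)\le C(p\omega^2+v_p^{-2}+\omega h^2). \tag{S.8}
$$

Let $x_1,\dots,x_p\in[\delta_4^{-2},\delta_4^2]$ be the eigenvalues of $\widehat\Sigma_e^{-1/2}\Sigma_{e0}\widehat\Sigma_e^{-1/2}$. Then
$$
\begin{aligned}
Q(\widehat\Sigma_e)-Q(\Sigma_{e0})&=\sum_i\phi(x_i)-\operatorname{tr}\{(R-\Sigma_{e0})\widehat\Sigma_e^{-1}\Delta\Sigma_{e0}^{-1}\}\\
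&\ge c\|\Delta\|_F^2-C\omega\big(\sqrt p\,\|\Delta\|_F+|\Delta|_{\rm off}\big).
\end{aligned}
$$
Here we used $\phi(x_i)\gtrsim(x_i-1)^2$, and the fact that the absolute entries of $\widehat\Sigma_e^{-1}\Delta\Sigma_{e0}^{-1}$ sum to at most $\delta_4^2\sum_{i,j}|\Delta_{ij}|$.

For the penalty, $|\widehat\Sigma_{e,ij}|-|\Sigma_{e0,ij}|\ge|\Delta_{ij}|-2\min(|\Delta_{ij}|,|\Sigma_{e0,ij}|)$. Bounding the minimum by its first argument on $J_U$ and by its second on $J_L$ gives
$$
|\widehat\Sigma_e|_{\rm off}-|\Sigma_{e0}|_{\rm off}\ge|\Delta|_{\rm off}-2\sqrt{D_p}\,\|\Delta\|_F-2K_T .
$$
Substituting these two bounds and (S.5) into (S.8), we find
$$
\|\Delta\|_F^2+\rho|\Delta|_{\rm off}\lesssim p\zeta^2+\sqrt p\,\zeta\|\Delta\|_F+\omega\big(\|\Delta\|_F^2+|\Delta|_{\rm off}\big).
$$
The last term is absorbed by the left side, because $\omega\ll\min(1,\rho)$, and $|\Delta|_{\rm off}=0$ when $\rho=\infty$. Hence $\|\Delta\|_F^2+\rho|\Delta|_{\rm off}\lesssim p\zeta^2$. Now (S.5) and (S.7) give the first claim:
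$$
d(\widehat B,B_0)^2\lesssim v_p^{-2}+(1+\rho^{-1})\,p\,\omega^2\zeta^2=p\eta^2 .
$$

For the second claim, let $E=\widehat BO-B_0$, where $O$ attains $d(\widehat B,B_0)$. Then $\widehat\Sigma_Y-\Sigma_{Y0}=EE^\top+EB_0^\top+B_0E^\top+\Delta$. Since $\|\Sigma_{Y0}^{-1/2}B_0\|_2\le1$, $\|\Sigma_{Y0}^{-1}\|_2\le c_2$ and $p\eta^2\gtrsim1$,
$$
\|\widehat\Sigma_Y-\Sigma_{Y0}\|_{\Sigma_{Y0}}\lesssim p^{-1/2}\big(\|E\|_F^2+\|E\|_F+\|\Delta\|_F\big)\lesssim\sqrt p\,\eta^2+\zeta. \tag{S.9}
$$
This completes the proof. $\square$

### S.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Here $\rho=\omega^{1/2}\gg\omega$, and $T\ll p^{4/5}$ gives $p^{-1}\ll\omega^{5/2}$. Thus $\zeta^2=O(\omega)$ and $\eta^2=O(\omega^{5/2})$. Proposition S.1 gives both rates, provided that $\Sigma_{e0}$ satisfies (b).

The assumptions allow $\Sigma_{e0}$ to have too many nonzero entries for (b). In that case, form $\Sigma'$ by setting to zero its entries of absolute value at most $p^{-3/2}$. Then $\Sigma'$ has at most $p+D_p+K_Tp^{3/2}=o(p^2)$ nonzero entries, and $\|\Sigma'-\Sigma_{e0}\|_1\le p^{-1/2}$. Since $\delta_4>c_2$, the matrix $\Sigma'$ satisfies (b) for large $p$.

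Use $\Sigma'$ in place of $\Sigma_{e0}$ in the definitions of $Z$ and $\Delta$ and in the comparison of Step 5. The argument needs only that this matrix is nonrandom, satisfies (b), has absolute sum at most $K_T$ over $J_L$, and is within $O_p(\omega)$ of $R$ entrywise. The last property holds because $p^{-3/2}\le\omega$. The only change is an extra term $p^{-1/2}\|\Sigma'-\Sigma_{e0}\|_F\le p^{-1}\lesssim\zeta$ in (S.9). $\square$

*Proof of Theorem 2.* A diagonal $\Sigma_{e0}$ satisfies (b). With $\rho=\infty$, we have $\zeta^2=\omega^2+p^{-1}v_p^{-2}$, so $\eta^2=O(\omega^4+p^{-1}v_p^{-2})$. The result follows from Proposition S.1. $\square$
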